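# Chasing Convex Bodies and Functions with Error-Dependent Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex function chasing with black-box advice when the guarantee against the advice may depend on the advice's quality. In Hilbert spaces, the algorithm Interp of Christianson, Handina and Wierman is $(\sqrt2+\epsilon)$-competitive against the advice, and in $\mathbb R^d$ it is $O(d/\epsilon^2)$-robust. We give an algorithm, SoftInterp, that keeps the ratio $\sqrt2+\epsilon$ against arbitrary advice, improves it to $1+\epsilon$ as the advice approaches optimality, and is $O(d/\sqrt\epsilon+1/\epsilon)$-robust. More generally, for $\epsilon\le\delta\le1$ it pays at most $(1+\epsilon)\mathrm C_{\rm Adv}+\delta(\mathrm C_{\rm Adv}-\mathrm C_{\rm Opt})$ with robustness
$$O\!\left(\frac d{\sqrt{\epsilon\delta}}+\frac{\log(2/\delta)}{\epsilon}\right).$$
The second term is absent for convex bodies. Matching lower bounds determine, up to absolute constants, the optimal robustness of every monotone error-dependent guarantee in every Euclidean dimension $d\ge2$.

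## 1 Introduction

In convex function chasing (CFC), convex functions $f_1,\dots,f_T$ on a normed space arrive one at a time. A player answers each with a point $x_t$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. Convex body chasing (CBC) is the case in which each request is a convex set that the player must enter. In $\mathbb R^d$, both problems have competitive ratio of order $d$.

To do better on typical inputs, Christianson, Handina and Wierman [CHW22] combine untrusted advice, Adv, with a $C$-competitive algorithm, Rob. Their main theorem gives cost at most $(\mu+\epsilon)\mathrm C_{\rm Adv}$ and competitive ratio, or *robustness*, $O(C/\epsilon^2)$. Here $\mu\ge\sqrt2$ is the rectangular constant of the space, which equals $\sqrt2$ in Hilbert spaces. Later work [CSW23] lowers the first factor to $1+\epsilon$, at robustness $2^{O(1/\epsilon)}C$.

Both results promise the same factor for all advice. Yet a factor close to one matters most when the advice is nearly optimal. This suggests a finer question: *how much robustness must be given up for a prescribed guarantee at each level of advice quality?*

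### 1.1 Contributions

We answer this question in Euclidean space, up to absolute constants.

First, we give a meta-algorithm, SoftInterp, for Hilbert spaces of any dimension (Theorem 5). For $0<\epsilon\le\delta\le1$ it pays at most
$$(1+\epsilon)\mathrm C_{\rm Adv}+\delta(\mathrm C_{\rm Adv}-\mathrm C_{\rm Opt}).$$
It also pays at most $O(1/\sqrt{\epsilon\delta})$ times Rob's movement cost plus $O(\log(2/\delta)/\epsilon)$ times Rob's hitting cost. It needs no diameter bound and never computes the offline optimum.

Second, we prove matching lower bounds (Theorem 4). They apply to every guarantee that weakens monotonically with the error of the advice, and they show that only two parameters of such a guarantee matter (Corollary 6).

| Algorithm | Ratio against optimal advice | Ratio against any advice | Robustness |
|---|---|---|---|
| Interp [CHW22] | $\sqrt2+\epsilon$ | $\sqrt2+\epsilon$ | $O(d/\epsilon^2)$ |
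| Dart [CSW23] | $1+\epsilon$ | $1+\epsilon$ | $2^{O(1/\epsilon)}d$ |
| SoftInterp, $\delta=\sqrt2-1$ | $1+\epsilon$ | $\sqrt2+\epsilon$ | $O(d/\sqrt\epsilon+1/\epsilon)$, optimal |
| SoftInterp, general $\delta$ | $1+\epsilon$ | $1+\epsilon+\delta$ | $O\big(d/\sqrt{\epsilon\delta}+\log(2/\delta)/\epsilon\big)$, optimal |

*Table 1: Guarantees for CFC in Euclidean $\mathbb R^d$, $d\ge2$.*

Unlike the theorem of [CHW22], ours requires a Hilbert norm. Some restriction on the norm is necessary. In the $\ell^1$ plane, ratio $1+\epsilon$ against optimal advice already forces robustness $2^{\Omega(1/\epsilon)}$ (Proposition 3).

### 1.2 Related work

#### 1.2.1 CBC and CFC

Friedman and Linial [FL93] posed the chasing problem. Argue, Gupta, Guruganesh and Tang [AGGT21] and Sellke [Sel20] obtained ratio $O(d)$, and Christianson [Chr26] proved an $\Omega(d)$ lower bound in every norm. In Euclidean space, the ratio drops to $\Theta(\sqrt d)$ for nested bodies [CLW26] and to $O(k)$ for $k$-dimensional bodies [AGG20].

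#### 1.2.2 Online algorithms with black-box advice

Lykouris and Vassilvitskii [LV18] defined consistency as the competitive ratio under perfect predictions. Antoniadis et al. [ACE+20] combined advice with robust algorithms for metrical task systems. Rutten et al. [RCMW22] showed that $(1+\epsilon)$-consistency for CFC requires robustness $\Omega(1/\epsilon)$, and they proved an exponential lower bound for nonconvex costs. Christianson, Shen and Wierman [CSW23] gave the randomized algorithm Dart and showed that its exponential trade-off is unavoidable for metrical task systems. Playing its mean gives the entry in Table 1.

Prescribing a whole error-dependent profile is an idea of Elenter et al. [EADL24], who studied one-way trading. Simultaneous bounds on consistency, error dependence and robustness are also known for $k$-server [KS26].

From [CHW22] we take the idea of retracting the advice toward Rob, and the use of the distances to the two inputs as potentials. We also use their device of ending an instance with a request for the advice's position.

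### 1.3 Notation

We write $[x,y]$ for a segment and $s^+=\max\{s,0\}$. All constants hidden in asymptotic notation are absolute. We have not tried to optimize them.

## 2 Preliminaries

An instance consists of a starting point $x_0\in X$ and convex functions $f_t:X\to\mathbb R_+$. For CBC, each $f_t$ is instead the $\{0,\infty\}$ indicator of a nonempty closed convex set. An algorithm Alg has movement cost $\mathrm M_{\rm Alg}=\sum_t\|x_t-x_{t-1}\|$, hitting cost $\mathrm H_{\rm Alg}=\sum_tf_t(x_t)$, and total cost $\mathrm C_{\rm Alg}=\mathrm M_{\rm Alg}+\mathrm H_{\rm Alg}$. The infimum of the total cost over all decision sequences is $\mathrm C_{\rm Opt}$.

### 2.1 Chasing without advice

Let $C_d^*$ be the infimum of the competitive ratios for CBC in Euclidean $\mathbb R^d$. We use two known results.

* **(F1)** [Sel20, Theorem 4.1 and Proposition 2.1] For CFC in Euclidean $\mathbb R^d$, the functional Steiner point algorithm has movement cost at most $d\,\mathrm C_{\rm Opt}$ and hitting cost at most $\mathrm C_{\rm Opt}$. For CBC it is $d$-competitive.
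* **(F2)** [Chr26, Theorem 1] There is an absolute $c>0$ such that $C_d^*\ge cd$ for all $d\ge2$. Trivially, $C_1^*\ge1$.

### 2.2 Using black-box advice: consistency profiles

In round $t$ the algorithm sees $f_t$ and a suggested point $a_t$ before it moves. The advice starts at $x_0$ and is arbitrary, subject to $f_t(a_t)<\infty$. Its *relative error* is
$$z=1-\mathrm C_{\rm Opt}/\mathrm C_{\rm Adv}\in[0,1],$$
with $z=0$ if $\mathrm C_{\rm Adv}=0$.

**Definition 1.** A *profile* is a nondecreasing function $h:[0,1]\to(0,\infty]$ with $h(0)\le1$. An algorithm is **$h$-consistent** if $\mathrm C_{\rm Alg}\le(1+h(z))\mathrm C_{\rm Adv}$ for all instances and advice. It is **$R$-robust** if always $\mathrm C_{\rm Alg}\le R\,\mathrm C_{\rm Opt}$.

**Definition 2.** The **intercept** and **slope** of a profile $h$ are
$$\epsilon=h(0),\qquad \delta=\min\Big\{1,\inf_{0<z\le1}\frac{h(z)}z\Big\}.$$

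Monotonicity gives $0<\epsilon\le\delta\le1$. Consistency as defined in [CHW22] is the constant profile, for which $\delta=\epsilon$. Consistency as defined in [LV18] is the profile with $h(z)=\infty$ for $z>0$, for which $\delta=1$.

## 3 Warmup: Fundamental Limits of Consistency Profiles

We begin by showing that in a general norm, even the weakest profile has an exponential price.

**Proposition 3.** For CBC in $(\mathbb R^2,\|\cdot\|_1)$, let $h$ be a profile with intercept $\epsilon$. Every $h$-consistent algorithm has robustness at least $2^{\lfloor1/(3\epsilon)\rfloor/2-2}$.

Over the class of all normed spaces, then, no profile avoids the exponential dependence of Dart. In Euclidean space the limits are polynomial, and they involve the slope as well as the intercept.

**Theorem 4.** Let $d\ge2$, and let $h$ have intercept $\epsilon$ and slope $\delta$. Every $h$-consistent, $R$-robust algorithm in Euclidean $\mathbb R^d$ satisfies

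1. $R=\Omega(d/\sqrt{\epsilon\delta})$, for both CBC and CFC;
2. $R=\Omega(\log(2/\delta)/\epsilon)$, for CFC.

Both results are proved in Appendix A, and both hold for randomized algorithms. The instances for Theorem 4 have two phases. In the first, the advice could still be optimal, and the intercept forces the algorithm close to it. In the second, the advice spirals outward with small relative error, and the slope limits how quickly the algorithm can leave it.

## 4 Beyond a Single Ratio: Exploiting Near-Optimal Advice

### 4.1 SoftInterp: a meta-algorithm with an affine profile

Interp uses the radial retraction onto a ball around Rob. For a ball of radius $N$, this sends a point at distance $D$ to distance $\min\{N,D\}$. We use a distance of roughly $ND/(N+D)$ instead. The radius $N$ grows when Rob pays. It shrinks when the advice pays for anything other than moving away from Rob.

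> **Algorithm 1: SoftInterp(Adv, Rob; $\epsilon,\delta$)**
>
> Set $\eta=\delta/13$, $\ b=104/\sqrt{\epsilon\delta}$, and $\beta=\big(208+4\ln(1+1/\eta)\big)/\epsilon$.
>
> For $t=1,2,\dots,T$:
> 1. Observe $f_t$, the advice $a_t$, and Rob's decision $r_t$.
> 2. Let $A$ be the advice's total cost through round $t$. Let $M$ and $H$ be Rob's movement and hitting costs through round $t$.
> 3. Set $D=\|a_t-r_t\|$ and $N=\frac12(bM+\beta H-A+D)$.
> 4. Set $\rho=0$ if $N\le0$, and $\rho=\min\big\{1,(1+\eta)\frac N{N+D}\big\}$ otherwise.
> 5. Play $x_t=r_t+\rho(a_t-r_t)$.

**Theorem 5.** Let $X$ be a real Hilbert space, and let $0<\epsilon\le\delta\le1$. For every instance and all inputs Adv and Rob of finite cost,
$$\mathrm C_{\rm SoftInterp}\le(1+\epsilon)\mathrm C_{\rm Adv}+\delta\,(\mathrm C_{\rm Adv}-\mathrm C_{\rm Opt}),\tag{1}$$
$$\mathrm C_{\rm SoftInterp}\le\frac{208}{\sqrt{\epsilon\delta}}\,\mathrm M_{\rm Rob}+\frac{416+8\ln(1+13/\delta)}{\epsilon}\,\mathrm H_{\rm Rob}.\tag{2}$$

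In particular, take $\epsilon\le\delta=\sqrt2-1$ and a $C$-competitive Rob. Then SoftInterp is $(\sqrt2+\epsilon)$-competitive against all advice and $(1+\epsilon)$-competitive against optimal advice. It is $O(C/\epsilon)$-robust for functions and $O(C/\sqrt\epsilon)$-robust for bodies.

The proof is in Appendix B and rests on two facts. The first is that a sideways step taken during a much longer step toward the advice adds only a second-order amount of length. This produces the square root in (2). The second is that cost wasted by the advice while it is far from Rob certifies that the advice is suboptimal (Lemma 10). The algorithm's losses from that waste can therefore be charged to $\mathrm C_{\rm Adv}-\mathrm C_{\rm Opt}$.

### 4.2 The optimal robustness of every profile

**Corollary 6.** Let $d\ge2$, and let $h$ be any profile, with intercept $\epsilon$ and slope $\delta$. The optimal robustness of an $h$-consistent algorithm in Euclidean $\mathbb R^d$ is
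$$\Theta\!\left(\frac d{\sqrt{\epsilon\delta}}\right)\ \text{ for CBC},\qquad \Theta\!\left(\frac d{\sqrt{\epsilon\delta}}+\frac{\log(2/\delta)}\epsilon\right)\ \text{ for CFC}.$$

*Proof.* Run SoftInterp with parameters $(\epsilon/2,\delta/2)$ and the functional Steiner point as Rob. Since $\epsilon/2+\delta z/2\le h(z)$, inequality (1) gives $h$-consistency. The upper bounds follow from (2) and (F1), and the lower bounds are Theorem 4. ∎

In [CHW22] it is asked whether $(1+\epsilon)$-consistency is compatible with robustness $O(d/\epsilon)$ or better. Their definition is the boundary case $\delta=\epsilon$ of the corollary. For the definition of [LV18], the Euclidean answer is $\Theta(d/\sqrt\epsilon+1/\epsilon)$. Requiring in addition any fixed slope, however small, changes this by only a constant factor.

Theorem 5 also applies to subclasses. With the algorithms of [CLW26] and [AGG20] as Rob, it gives robustness $O(\sqrt{d/(\epsilon\delta)})$ for nested bodies and $O(k/\sqrt{\epsilon\delta})$ for $k$-dimensional bodies.

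## 5 Conclusion

In Euclidean convex chasing, the price of an error-dependent guarantee is determined by its intercept and slope, and one explicit interpolation rule attains it. Two questions remain open: the optimal constants in Corollary 6, and the corresponding trade-off in $\ell^p$ for $1<p<\infty$, $p\ne2$.

## Appendix A: Proofs of the Lower Bounds

All instances start at the origin. We may assume that Alg is deterministic, because by convexity the mean of a randomized algorithm is feasible and costs at most its expected cost.

We may also request bodies from a CFC algorithm. As in [Sel20, CHW22], present a body $K$ as the function $3\operatorname{dist}(\cdot,K)$ and project the answer onto $K$. Projection does not increase the cost of any solution, online or offline. Hence $\mathrm C_{\rm Opt}$ and $\mathrm C_{\rm Adv}$ are the same in both presentations, and the guarantees transfer.

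Suppose that after some requests Alg is at $x$, and the advice is at $a$ with cost $A>0$. Append the request $\{a\}$. The optimum of the resulting instance is at least $\|a\|$, so consistency gives
$$(\text{cost of Alg so far})+\|a-x\|\le\Big(1+h\big(1-\|a\|/A\big)\Big)A.\tag{3}$$

### A.1 Proof of Proposition 3

Let $a_j=(2^{\lceil j/2\rceil},2^{\lfloor j/2\rfloor})$. Request $\{a_0\}$ and then $[0,a_1],[0,a_2],\dots$, with advice $a_0,a_1,\dots$. The algorithm plays points $\rho_ja_j$ with $\rho_0=1$.

The advice reaches $a_j$ at cost $\|a_j\|_1$. Any path from $0$ to $a_j$ has length $\|a_j\|_1$ plus twice the total decrease of its coordinates. By (3), the total decrease along Alg's path through step $j$ is at most $\epsilon\|a_j\|_1/2$.

One coordinate is common to $a_{j-1}$ and $a_j$, and it is at least $\|a_j\|_1/3$. Therefore $\rho_{j-1}-\rho_j\le3\epsilon/2$. For $n=\lfloor1/(3\epsilon)\rfloor$ we get $\rho_n\ge1/2$, so Alg pays at least $\|a_n\|_1/2\ge2^{n/2}$. Visiting $a_0$ and returning to the origin serves all requests at cost $4$. ∎

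### A.2 Geometric lemmas

From now on, Alg is an $h$-consistent algorithm in Euclidean $\mathbb R^d$, $d\ge2$. The first lemma describes the second phase of our instances.

**Lemma 7.** Suppose the advice has reached a point $a$ at total cost $D=\|a\|>0$. Suppose also that Alg is within $\lambda D$ of $a$, where $0\le\lambda\le1/3$. Then there is a finite continuation by bodies containing the origin after which Alg's distance from the origin is at least
$$\frac{D}{14(\lambda+100\delta)}.$$

*Proof.* Put $\nu=3(\lambda+100\delta)$. It suffices to reach distance $2D/(9\nu)$. If $\nu>1/3$, the empty continuation does so. Otherwise $\delta<1$, so some $z\in(0,1]$ has $\epsilon':=h(z)\le2\delta z$. Put $w=z/3$, so that $\epsilon'/w\le6\delta$.

**The spiral.** Define acute angles $\theta_j$ by $\sin^2\theta_j=w(2/3)^j$ for $j\ge0$. Let $a_0=a$, and let $y_0$ be Alg's current position.

Given $a_j$ and $y_j$, put $e_j=a_j/\|a_j\|$. Choose a unit vector $n_j\perp e_j$ with $\langle n_j,y_j\rangle\le0$, and set
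$$\xi_j=\cos\theta_j\,e_j+\sin\theta_j\,n_j,\qquad a_{j+1}=a_j+\ell_j\xi_j,$$
where $\ell_j>0$ is chosen so that $\|a_{j+1}\|=2^{j+1}D$. Request $[0,a_{j+1}]$ with advice $a_{j+1}$, and let $y_{j+1}$ be Alg's answer.

Let $\theta_j'$ be the angle between $\xi_j$ and $e_{j+1}$. It is acute, and the law of sines gives $\sin\theta_j'=\frac12\sin\theta_j$. In particular, $\theta_j'\le\theta_{j+1}$.

**The slack.** From $\langle a_{j+1},e_j\rangle\le2^{j+1}D$ we get $\ell_j\le2^jD/\cos\theta_0\le2^{j+1}D$. So the advice reaches $a_j$ at a cost $A_j\le\|a_j\|/\cos\theta_0$, and
$$1-\|a_j\|/A_j\le1-\cos\theta_0\le z.$$
Let $c_j$ be Alg's total cost on reaching $y_j$, and define
$$p_j=\langle a_j-y_j,e_j\rangle,\qquad S_j=(1+\epsilon')A_j-c_j-p_j.$$
By (3), $S_j\ge0$. Initially $p_0\le\lambda D$, and $S_0\le\epsilon'D$ because $c_0\ge\langle y_0,e_0\rangle$.

We have $c_{j+1}-c_j\ge\langle\xi_j,y_{j+1}-y_j\rangle\ge\ell_j-p_{j+1}\cos\theta_j'+p_j\cos\theta_j$. Hence
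$$0\le S_{j+1}+(1-\cos\theta_j')\,p_{j+1}\le S_j+(1-\cos\theta_j)\,p_j+\epsilon'\ell_j.\tag{4}$$

**The recursion.** Let $Y_j=p_j+S_j/(1-\cos\theta_j)$. Note that $1-\cos\theta_j\ge\frac12\sin^2\theta_j$ and
$$\frac{1-\cos\theta_j}{1-\cos\theta_j'}=4\,\frac{1+\cos\theta_j'}{1+\cos\theta_j}\le\frac8{1+\cos\theta_j}\le4(1+\sin^2\theta_j).$$
Dividing (4) by $1-\cos\theta_j'$ and using $\theta'_j\le\theta_{j+1}$ gives
$$Y_{j+1}\le4(1+\sin^2\theta_j)\big(Y_j+4\cdot3^j\epsilon'D/w\big).$$
Now $Y_0\le(\lambda+2\epsilon'/w)D$, $\ \sum_j\sin^2\theta_j=3w\le1$, and $\sum_j(3/4)^j=4$. It follows that
$$p_n\le Y_n\le4^n\,\mathrm e\,(\lambda+18\epsilon'/w)D\le4^n\nu D.$$
Choose $n\ge1$ with $2^n\nu\in(1/3,2/3]$. Then
$$\|y_n\|=2^nD-p_n\ge2^nD(1-2^n\nu)\ge\frac{2D}{9\nu}.\qquad∎$$

The next lemma provides the first phase for bodies. It pushes Alg toward distant advice by requesting cones whose apex is the advice.

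**Lemma 8.** Let $D=\max\{1,C_{d-1}^*\sqrt{\delta/\epsilon}/64\}$ and $a=(0,D)\in\mathbb R^{d-1}\times\mathbb R$. There is a sequence of bodies containing $a$, with offline optimum at most $1$, such that Alg ends within $\delta D/3$ of $a$ when the advice is always $a$.

*Proof.* If $D=1$, request $\{a\}$. Otherwise, suppose no such sequence exists. We construct an algorithm in $\mathbb R^{d-1}$ with competitive ratio below $C^*_{d-1}$.

Consider an instance $K_1,\dots,K_T$ in $\mathbb R^{d-1}$ with optimum at most $1$, and let $\mathbb B$ be the closed unit ball. Give Alg the advice $a$ and the requests
$$\operatorname{conv}\big(((K_t\cap\mathbb B)\times\{0\})\cup\{a\}\big).$$
Every prefix of these requests has optimum at most $1$. So Alg's positions satisfy $p_t:=\|x_t-a\|>\delta D/3$ for all $t$, including $p_0=D$. The ray from $a$ through $x_t$ meets $\mathbb R^{d-1}\times\{0\}$ at a point $(y_t,0)$. Here $y_0=0$, and $y_t\in K_t\cap\mathbb B$ for $t\ge1$. Thus the points $y_t$ serve the original instance online.

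To bound their movement, put $n_t=(x_t-a)/p_t$ and
$$m_t=\|x_t-x_{t-1}\|+p_t-p_{t-1},\qquad v_t=\frac{\|x_t-x_{t-1}\|-p_t+p_{t-1}}{p_tp_{t-1}}=\frac{m_t}{p_tp_{t-1}}+\frac2{p_t}-\frac2{p_{t-1}}.$$
Both are nonnegative, and the law of cosines gives $\|n_t-n_{t-1}\|^2=m_tv_t$. By (3), $\sum_tm_t\le\epsilon D$. Hence
$$\sum_tv_t\le\frac{9\epsilon}{\delta^2D}+\frac6{\delta D}\le\frac{15}{\delta D},$$
and Cauchy–Schwarz gives $\sum_t\|n_t-n_{t-1}\|\le\sqrt{15\epsilon/\delta}$.

The triangle with apex $a$ and base $[(y_{t-1},0),(y_t,0)]$ has height at least $D$. Its other two sides are at most $\sqrt2D$, and the sine of its apex angle is at most $\|n_t-n_{t-1}\|$. Computing its area in two ways gives $\|y_t-y_{t-1}\|\le2D\|n_t-n_{t-1}\|$. The total movement is therefore at most
$$\Gamma:=2D\sqrt{15\epsilon/\delta}<C^*_{d-1}/8.$$

Finally we apply standard doubling (cf. [BBE+18]). For each $i\in\mathbb Z$, rescaling gives an algorithm of cost at most $2^i\Gamma$ on instances with optimum at most $2^i$. Stay at the origin while the current optimum is zero. Afterwards, follow the algorithm with the least $i$ for which the current optimum is at most $2^i$. Routing each switch through the origin, scale $i$ costs at most $2\cdot2^i\Gamma$. The total is at most $8\Gamma\,\mathrm C_{\rm Opt}$, which contradicts the definition of $C^*_{d-1}$. ∎

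### A.3 Proof of Theorem 4

**Part 1.** Follow the requests of Lemma 8 by those of Lemma 7, with $\lambda=\delta/3$. An offline solution can serve the first phase and return to the origin, at total cost at most $2$. Hence $2R\ge D/(14\cdot101\,\delta)$. By the choice of $D$ and (F2), $R=\Omega(d/\sqrt{\epsilon\delta})$.

**Part 2.** Fix a unit vector $a$ and use it as the advice.

First, as in the $\Omega(1/\epsilon)$ bound of [RCMW22], one dimension suffices to get $\epsilon R\ge1/4$. On the single request $\|x-a\|/(2R)$, robustness gives $\|x_1\|\le1/2$. So Alg pays hitting cost at least $1/(4R)$, and by (3) this is at most $\epsilon$.

Next, in a new instance, request $\|x-a\|/R$ repeatedly, and let $p_t=\|x_t-a\|$. Alg's movement through round $t$ plus $p_t$ is at least $1$. So (3) gives
$$\sum_{s\le t}p_s\le\epsilon R\quad\text{for all }t.$$

If $p_t\le1/3$, we may stop after round $t$ and apply Lemma 7 with $\lambda=p_t$. Staying at the origin throughout costs $t/R$, so robustness gives $t\ge1/(14(p_t+100\delta))$. Thus
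$$p_t\ge\frac1{14t}-100\delta,$$
and this also holds when $p_t>1/3$. Summing over $t\le1/\delta$ yields $\epsilon R\ge\frac1{14}\ln(1/\delta)-100$. Together with $\epsilon R\ge1/4$, this gives $\epsilon R=\Omega(\log(2/\delta))$. ∎

## Appendix B: Proof of Theorem 5

Fix an instance. Put
$$G=\mathrm C_{\rm Adv}-\mathrm C_{\rm Opt},\qquad \kappa=2\sqrt{\delta/\epsilon}\ge2,\qquad L=\ln(1+1/\eta)\ge1.$$
The parameters of Algorithm 1 satisfy
$$\eta b=4\kappa,\qquad\eta\beta\ge4\kappa^2,\qquad \frac{2L}\beta\le\frac\epsilon2,\qquad\frac{26\eta}{\kappa^2}=\frac\epsilon2,\qquad b,\beta\ge104.\tag{5}$$

### B.1 Refining the rounds

We split round $t$ into three stages.

1. A point $a$ moves straight from $a_{t-1}$ to $a_t$ at unit speed, and $A$ grows at rate one.
2. A point $r$ moves straight from $r_{t-1}$ to $r_t$ at unit speed, and $M$ grows at rate one.
3. In a single instant, $A$ grows by $f_a:=f_t(a_t)$ and $H$ grows by $f_r:=f_t(r_t)$.

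A *moment* is a time in stage 1 or 2, or the time just after a stage 3. At every moment, $D=\|a-r\|\le A+M$.

A *rule* assigns to each moment a weight $\rho\in[0,1]$, and hence a point $y=r+\rho(a-r)$. We write
$$\lambda=1-\rho,\qquad p=\lambda D=\|a-y\|,\qquad q=\rho D=\|y-r\|.$$
The rule is charged the distance that $y$ travels. In stage 3 it is also charged $\rho f_a+\lambda f_r$, using the weights after the update. By convexity and the triangle inequality, its total charge bounds the cost of playing $y$ at the end of each round.

Define the rule's *excess* as
$$E=(\text{charge so far})+p-A.$$
One can follow a rule up to any moment, jump to $a$, and follow the advice from then on. The total charge is $E+\mathrm C_{\rm Adv}$, which must be at least $\mathrm C_{\rm Opt}$. So for every rule and every moment,
$$E\ge-G.\tag{6}$$
For the rule $\rho\equiv0$, this reads
$$A-D\le G+M+H.\tag{7}$$

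In stages 1 and 2, primes denote time derivatives, and $k=D'\in[-1,1]$. Decomposing the velocity of $y$ along and orthogonally to $a-r$ gives
$$\text{stage 1:}\quad E'=\sqrt{(q')^2+\rho^2(1-k^2)}-q'-(1-k),\tag{8}$$
$$\text{stage 2:}\quad E'=\sqrt{(p')^2+\lambda^2(1-k^2)}+p'.\tag{9}$$
Within either stage, $D$ has the form $\sqrt{(\tau-\tau_0)^2+c^2}$ in the time $\tau$, so it vanishes at most once. The rules below give continuous, piecewise smooth paths in these stages, so bounds on (8) and (9) can be integrated.

The advice's *waste* $\omega$ grows at rate $1-k$ in stage 1. It also grows by $f_a$ in stage 3, and we attribute this amount to the moment just after that stage. The quantity $A-D$ changes in the same way in stages 1 and 3, and at rate at least $-1$ in stage 2. Therefore
$$\omega\le A-D+M.\tag{10}$$

### B.2 Geometric lemmas

**Lemma 9.**

1. Let $\gamma>0$ and $k\in[-1,1]$. If $\gamma\big(2s+\gamma(1-k)\big)\ge\rho^2(1+k)$, then $\sqrt{s^2+\rho^2(1-k^2)}-s\le\gamma(1-k)$.
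2. Let $n>0$. If $v\le2u-nu^2$, then $\sqrt{v^2+u^2}+v\le5/(2n)$.

*Proof.* For part 1, the hypothesis implies $s+\gamma(1-k)\ge0$. Multiplying the hypothesis by $1-k$ gives $(s+\gamma(1-k))^2\ge s^2+\rho^2(1-k^2)$.

For part 2, let $c=5/(2n)$. Then $c^2-2cv\ge(c-2u)^2+u^2\ge u^2$. Hence $v\le c/2$ and $(c-v)^2\ge v^2+u^2$. ∎

Call a moment *far* if $D\ge\kappa M+\kappa^2H$. The next lemma converts waste at far moments into a lower bound on the advice's error.

**Lemma 10.** The total waste at far moments is at most $10G+25\,\mathrm C_{\rm Adv}/\kappa^2$.

*Proof.* We exhibit a rule that saves a fixed fraction of this waste, and then apply (6). Let $u=D/(\kappa M+D)$, with $u=1$ if $D=M=0$, and let $\sigma=1-u$. Use the rule $\lambda=u/2$. At far moments $u\ge1/2$. As a function of $D$ and $M$, the quantity $2p=uD$ has partial derivatives $1-\sigma^2$ and $-\kappa u^2$.

*Stage 1.* Here $q'=gk$, where $g=(1+\sigma^2)/2$, and $\rho=(1+\sigma)/2\ge g$. Put $\gamma=\rho^2/g\ge g$. Then
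$$\gamma\big(2gk+\gamma(1-k)\big)\ge\gamma g(1+k)=\rho^2(1+k).$$
By (8) and Lemma 9(1),
$$E'\le-(1-\gamma)(1-k)=-\frac{u^2}{2(1+\sigma^2)}\,(1-k).$$
This is never positive, and it is at most $-(1-k)/10$ at far moments.

*Stage 2.* Here $2p'=(1-\sigma^2)k-\kappa u^2\le2u-\kappa u^2$. By (9) and Lemma 9(2) with $v=2p'$, we get $E'\le5/(4\kappa)$.

*Stage 3.* The point does not move, and $\Delta E=\lambda(f_r-f_a)$. This is at most $f_r/2$ in general, and at most $f_r/2-f_a/4$ if the resulting moment is far.

Now take any far moment, and let $W$ be the waste at far moments up to and including it. By (6),
$$-G\le E\le-\frac W{10}+\frac{5M}{4\kappa}+\frac H2\le-\frac W{10}+\frac{5D}{4\kappa^2}.$$
At this moment $D\le A+M\le A+D/2$, so $D\le2\,\mathrm C_{\rm Adv}$. Taking the supremum over far moments proves the lemma. ∎

### B.3 Proof of the two bounds

From now on the rule is that of SoftInterp, with $N=\frac12(bM+\beta H-A+D)$ and $\rho=\rho(N,D)$ evaluated at every moment. It has three regimes:

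* **I:** $N\le0$, where $\rho=0$;
* **II:** $0<N<D/\eta$, where $\rho=(1+\eta)N/(N+D)$;
* **III:** all other states, where $\rho=1$.

Within stage 1 or 2, each regime boundary equates the convex function $D$ with an affine function of time. So, apart from finitely many points, the stage splits into finitely many open intervals on which $D>0$ and the regime is fixed.

In regime II, put $u=D/(N+D)$ and $\sigma=1-u$. Then $\rho=(1+\eta)\sigma$ and
$$\lambda=(1+\eta)u-\eta\le u,\qquad\partial_Nq=(1+\eta)u^2\le\lambda+\eta,\qquad\partial_Dq=(1+\eta)\sigma^2\in[1-2u,1].\tag{11}$$

We first bound the change in $E$ in each stage.

*Stage 1.* Here $N'=-(1-k)/2$. In regime II, $q'=(1+\eta)\big(\sigma^2k-u^2(1-k)/2\big)$. Take $\gamma=1+\eta$. Since $1-u^2\ge\sigma^2$,
$$\gamma\big(2q'+\gamma(1-k)\big)=\gamma^2\big(2\sigma^2k+(1-u^2)(1-k)\big)\ge\rho^2(1+k).$$
Lemma 9(1) handles regime II, and the other two regimes follow directly from (8):
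$$E'=-(1-k)\ \text{ in I},\qquad E'\le\eta(1-k)\ \text{ in II},\qquad E'=0\ \text{ in III}.\tag{12}$$

*Stage 2.* Here $N'\ge n:=(b-1)/2$. In regime II, (11) gives $p'=(1-\partial_Dq)k-(\partial_Nq)N'\le2u-nu^2$. By (9) and Lemma 9(2),
$$E'\le2\ \text{ in I},\qquad E'\le\frac5{b-1}\ \text{ in II},\qquad E'=0\ \text{ in III}.\tag{13}$$

*Stage 3.* Let $\rho,\lambda$ be the weights after the update, and let $v=f_a-\beta f_r=-2\Delta N$. Then
$$\Delta E=|\Delta q|-\Delta q+\lambda(f_r-f_a).\tag{14}$$
If $v\le0$, then $\Delta q\ge0$. If $v>0$, put $\bar v=-2\Delta(N^+)\in[0,v]$. As $N$ decreases, $q$ changes only in regime II, and $\lambda$ is largest at the end. So (11) gives
$$|\Delta q|-\Delta q\le(\lambda+\eta)\bar v.\tag{15}$$

**Proof of the bound with respect to Adv.** To pay for Rob's hitting costs, we use the continuous potential
$$\Lambda(N,D)=\int_N^\infty\lambda(s,D)\,ds\ge0,$$
which is initially zero and vanishes in regime III. For $0<s<D/\eta$ we have $\partial_D\lambda(s,D)=\rho(s,D)/(s+D)$. Hence in regimes I and II, $\partial_N\Lambda=-\lambda$ and
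$$0\le\partial_D\Lambda\le\int_{N^+}^{D/\eta}\frac{ds}{s+D}=\ln\Big(1+\frac\lambda\eta\Big)\le\min\Big\{L,\frac\lambda\eta\Big\}.$$

The potential changes as follows.

* In stage 1, $\Lambda'\le Lk^++(1-k)/2\le L$.
* In stage 2, $\Lambda'\le\lambda/\eta-\lambda n\le0$.
* In stage 3 with $v\le0$, we have $\Delta\Lambda\le\lambda v/2$. By (14), $\Delta E\le-\lambda v/\beta$. So $E+2\Lambda/\beta$ does not increase.
* In stage 3 with $v>0$, we have $\Delta\Lambda\le v/2\le Lf_a$. Since $f_r-f_a\le-v$, (14) and (15) give $\Delta E\le\eta v\le\eta f_a$. If the stage ends in regime III, then it began there, and $\Delta E=0$.

Let $\omega_*$ be the total waste at moments in regimes I and II. Let $M_{\rm I}$ and $M_{\rm II}$ be Rob's movement in these two regimes. Adding the bounds above to (12) and (13) gives
$$\mathrm C_{\rm SoftInterp}-\mathrm C_{\rm Adv}\le\eta\,\omega_*+2M_{\rm I}+\frac{5M_{\rm II}}{b-1}+\frac{2L}\beta\,\mathrm C_{\rm Adv}.\tag{16}$$
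We bound the first three terms in turn.

*The waste.* Consider a moment in regime I or II, so that $\eta N\le D$. Write $B=bM+\beta H$.

* If $A-D\le B/2$, then $D\ge\eta N\ge\eta B/4$. By (5), the moment is far.
* Otherwise $M+H\le B/6\le(A-D)/3$. Then (7) gives $A-D\le3G/2$. By (10), all waste up to and including this moment totals at most $2G$.

Moments of the second kind therefore contribute at most $2G$ altogether. With Lemma 10,
$$\omega_*\le12G+25\,\mathrm C_{\rm Adv}/\kappa^2.$$

*Movement in regime I.* At any such moment, (7) gives $bM+\beta H\le A-D\le G+M+H$. Hence $M_{\rm I}\le G/(b-1)$, and so $2M_{\rm I}\le\eta G$.

*Movement in regime II.* At any such moment,
$$bM\le2N+A-D\le(2/\eta-1)D+A\le(2/\eta)(A+M).$$
By (5), $(2\kappa-1)M\le A$. Thus $M_{\rm II}\le2\,\mathrm C_{\rm Adv}/(3\kappa)$. Since $5/(b-1)\le3\eta/(2\kappa)$, the third term of (16) is at most $\eta\,\mathrm C_{\rm Adv}/\kappa^2$.

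Substituting into (16) and using (5),
$$\mathrm C_{\rm SoftInterp}-\mathrm C_{\rm Adv}\le13\eta\,G+\Big(\frac{26\eta}{\kappa^2}+\frac{2L}\beta\Big)\mathrm C_{\rm Adv}\le\delta G+\epsilon\,\mathrm C_{\rm Adv}.$$
This is (1). ∎

**Proof of the bound with respect to Rob.** Define
$$F=(\text{charge so far})-q+2(1+\eta)N^+=E+(A-D)+2(1+\eta)N^+.$$
Initially $F=0$. Since $q\le(1+\eta)N^+$ in every regime, $F$ is always at least the charge so far.

*Stage 1.* We have $(A-D)'=1-k$. In regime I, (12) gives $F'=0$. In the other two regimes,
$$F'\le\eta(1-k)+(1-k)-(1+\eta)(1-k)=0.$$

*Stage 2.* By (13), $F'\le2+1+(1+\eta)(b+1)\le2b$.

*Stage 3.* Here
$$\Delta F=|\Delta q|-\Delta q+\rho f_a+\lambda f_r+2(1+\eta)\Delta(N^+).$$
If $v\le0$, then
$$\Delta F\le f_a+f_r+(1+\eta)(\beta f_r-f_a)\le2\beta f_r.$$
If $v>0$, then $\rho v=\rho\bar v$, because $\rho>0$ implies that $N$ is still positive after the update. Writing $f_a=v+\beta f_r$ and using (15),
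$$\Delta F\le(\lambda+\eta)\bar v+\rho\bar v+(\rho\beta+\lambda)f_r-(1+\eta)\bar v\le\beta f_r.$$

Summing over all stages gives $\mathrm C_{\rm SoftInterp}\le2b\,\mathrm M_{\rm Rob}+2\beta\,\mathrm H_{\rm Rob}$, which is (2). ∎
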